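# Quadratic integrate-and-fire populations with Cauchy heterogeneity have at most three stationary states under symmetric α-stable noise, but can have arbitrarily many under a nearby white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the time-independent states of an infinite, globally coupled population of quadratic integrate-and-fire neurons with identical or Cauchy-distributed excitabilities. For symmetric α-stable white noise, Goldobin, Permyakova, and Klimenko found one tongue of bistability, using first-order perturbation theory and computations for selected α. We show that this diagram is complete. For every α ∈ (0,2], every positive noise amplitude, and every width of the heterogeneity, the firing rate as a function of the input has exactly one inflection point. Hence there are at most three states, and three occur in a single tongue. The proof uses an exact expression for the rate in terms of a Brownian excursion. The bound does not extend to any neighborhood of the stable law defined by relative errors in the jump density. For every α < 2 and ε > 0 we construct one symmetric white noise, with jump density within a factor 1 ± ε of the α-stable one, for which the number of states is unbounded as the coupling and the excitability vary. Dynamical stability of the states is not considered.

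> Coexisting states of low and high activity are a standard model of memory in a neural population. For quadratic integrate-and-fire neurons with Cauchy noise, the states solve a quartic equation and are easy to count. For other stable noises, the published diagrams suggest the same answer, but they rest on approximations or on particular parameter values. We prove that the answer is the same for all symmetric stable noises. We also show that the exact law matters: an arbitrarily small relative change in the rates of the noise jumps can create any number of states.

## I. INTRODUCTION

The quadratic integrate-and-fire neuron (QIF) is the canonical model of Class I excitability [2]. Montbrió, Pazó, and Roxin [3] solved the globally coupled population with Cauchy-distributed excitabilities and found a cusp-shaped domain with three time-independent states. Cauchy noise leads to the same equations [4]. For Gaussian noise, the rate of one neuron is known in closed form [5], and heterogeneous populations have been treated by pseudocumulant expansions [6].

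Goldobin, Permyakova, and Klimenko [1] took up the case of α-stable noise of amplitude σ. They computed the firing rate to first order in $\sigma^\alpha$, again found one tongue of bistability, and confirmed it numerically for α = 1/2 and 3/2. For identical neurons their expansion fails near the excitability threshold. It therefore leaves open whether an exact theory, or another value of α, would reveal more states.

We answer this question and show where the answer stops being valid.

- For symmetric α-stable noise and Cauchy heterogeneity of any width, including zero, there are at most three time-independent states, and the diagram has one cusp (Theorem 1).
- For α < 2, there is a symmetric noise with jump density within a prescribed factor 1 ± ε of the stable one for which no finite bound holds, even for identical neurons (Theorem 2).

We know of no earlier proof of the count for a noninteger α, or for Gaussian noise with Cauchy heterogeneity. Pietras and Montbrió [7] compare QIF populations with different unimodal heterogeneities. Rigorous results on multiple steady states exist for other models: the noisy leaky neuron [8], neurons with stochastic firing [9], and neurons with superlinear drift and Gaussian noise [10].

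Several of our tools come from other fields. The QIF rate is the integrated density of states of a Schrödinger operator with a white-noise potential, and its Fourier description goes back to Frisch and Lloyd, Halperin, and Kotani [11–13]; see also Ref. [14]. Bienaimé and Texier [15] obtained the high-energy Lyapunov exponent for heavy-tailed potentials. The relation between Weyl functions and excursion measures is familiar from Krein's theory of strings [16]. Our integration path is of the kind Zolotarev used for stable densities [17], and our sign argument is the simplest case of variation diminishing [18]. The new step is to obtain the necessary monotonicity from the log-concavity of the Brownian excursion. The example uses the known mechanism of escape by a single large jump [11,20].

Section II formulates the problem. In Sec. III we derive the exact rate and study its curvature. Section IV completes the count, and Sec. V constructs the example. Section VI discusses the weak-noise series and the scope of the results, and Sec. VII concludes. Two technical arguments are placed in the appendices.

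## II. PRELIMINARIES AND STATEMENT OF THE PROBLEM

### A. Symmetric white noises

A symmetric white noise ξ is specified by its exponent ψ, where $\mathbb E\exp(ik\int_0^t\xi)=e^{-t\psi(k)}$. The α-stable noise has $\psi=\sigma^\alpha|k|^\alpha$, with $0<\alpha\le2$. A pure-jump noise with an even jump density ν has

$$\psi(k)=\int(1-\cos ky)\,\nu(y)\,dy,\qquad \mathcal Af(V)=\tfrac12\int[f(V+y)+f(V-y)-2f(V)]\,\nu(y)\,dy,$$

where $\mathcal A$ is its generator. For α < 2, the stable noise corresponds to $\nu=\sigma^\alpha\nu_\alpha$, with

$$\nu_\alpha(y)=\pi^{-1}\Gamma(1+\alpha)\sin(\pi\alpha/2)\,|y|^{-1-\alpha}.$$

For α = 2, $\mathcal Af=\sigma^2f''$.

We call a noise *admissible* if it is α-stable, or if $\nu/\nu_\alpha$ lies between two positive constants. Then $q(k)=\psi(k)/k$ is comparable to $k^{\alpha-1}$ for $k>0$.

### B. Time-independent states of the population

The model is that of Ref. [1] in the thermodynamic limit:

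$$\dot V_j=V_j^2+\eta_j+Jr+\xi_j(t).\tag{1}$$

The noises are independent, a neuron reaching $+\infty$ is reset to $-\infty$, and $r$ is the population firing rate. The $\eta_j$ have a Cauchy distribution with median $\eta_0$ and half-width $\Delta\ge0$.

For a neuron with constant input $I$, a stationary solution of the Fokker–Planck equation is a probability measure $w$ on $\mathbb R$ carrying a constant flux $R$. In weak form,

$$\int\big[(V^2+I)f'+\mathcal Af\big]\,dw=R\,[f(+\infty)-f(-\infty)]\tag{2}$$

for all smooth $f$ with compactly supported $f'$. Cutting off $f'$ extends (2) to all smooth $f$ with $f',f''=O(V^{-2})$.

For admissible noise, the pair $(w,R)$ exists and is unique (Appendix A). We write $R=R(I)$. A test function $f_0(V/K)$ with $K=1+|I|^{1/2}$ gives $R(I)=O(1+|I|^{1/2})$.

Let $R_\Delta$ be the convolution of $R$ with the centered Cauchy density of half-width Δ, and let $R_0=R$. A time-independent state of (1) is a solution of $r=R_\Delta(\eta_0+Jr)$. With $I=\eta_0+Jr$, the states correspond one-to-one to the roots of

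$$\eta_0=I-JR_\Delta(I).\tag{3}$$

### C. Characteristic function

For $z=I$, the characteristic function of $w$ is a bounded solution of

$$F''=(z+iq(k))F\quad(k>0),\qquad F(0)=1.\tag{4}$$

Appendix A constructs a function $W(z)$, continuous for $\operatorname{Im}z\ge0$ and holomorphic for $\operatorname{Im}z>0$. Every bounded solution of (4) satisfies $F'(0)=-W(z)$, and

$$R(I)=\pi^{-1}\operatorname{Re}W(I).\tag{5}$$

In the terminology of Refs. [1,6], $W$ is the first pseudocumulant.

## III. EXACT FIRING RATE FOR ARBITRARY α

In Secs. III and IV the noise is α-stable. Rescaling $k$ in (4) gives

$$W(z;\sigma)=\sigma^{\alpha/(\alpha+1)}W(\sigma^{-2\alpha/(\alpha+1)}z;1),$$

so we set σ = 1. We use the constants

$$\beta=\frac{\alpha+1}2,\qquad\delta=1-\beta,\qquad\gamma_0=\frac{\pi}{2\beta},\qquad\theta_0=\frac{3\gamma_0}2\in\Big[\frac\pi2,\frac{3\pi}2\Big).$$

### A. Representation by a Brownian excursion

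Let $\mathfrak e$ be the standard Brownian excursion on $[0,1]$, and put

$$S=\int_0^1(\sqrt2\,\mathfrak e_s)^{\alpha-1}ds,\qquad S_0=\int_0^1\frac{ds}{\sqrt2\,\mathfrak e_s},\qquad N=S^{1/(\alpha-1)}\quad(\alpha\ne1).$$

It is known that $S_0$ has the law of $\sqrt2\max\mathfrak e$ [22], and that [23]

$$\mathbb ES_0^s=s(s-1)\Gamma(s/2)\zeta(s),\qquad s>1.\tag{6}$$

The power-mean inequality gives $1/S_0\le N\le\sqrt2\max\mathfrak e$. Hence $N$ is unbounded, and $N$ and $S$ have finite moments of all real orders. Since $\mathfrak e_s/\sqrt{s(1-s)}$ is distributed as the length of a standard normal vector in $\mathbb R^3$, direct integration gives $\mathbb ES=\Gamma(\beta)$.

Let $B$ be the Brownian motion with generator $d^2/dk^2$, and let $T$ be its hitting time of 0. For $\operatorname{Re}z>0$ and $\operatorname{Im}z\ge0$, the Feynman–Kac formula provides a bounded solution of the differential equation in (4):

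$$F(k)=\mathbb E_k\exp\Big[-\int_0^T(z+iB_s^{\alpha-1})\,ds\Big].$$

Let $\mathbf n$ be Itô's measure of positive excursions of $B$, normalized by $\mathbf n(\max>k)=1/k$. We use its standard description [21]:

- The duration $t$ has the measure $dt/(2\sqrt\pi\,t^{3/2})$.
- Given $t$, the path is $\sqrt{2t}\,\mathfrak e_{s/t}$.
- After first reaching $k$, the path evolves as $B$ started at $k$ and stopped at 0.

By the last property, $[1-F(k)]/k=\mathbf n(1-e^{-Y_k};\max>k)$, where $Y_k$ is the integral of $z+iB^{\alpha-1}$ after the first visit to $k$. As $k\to0$, we have $Y_k\to zt+iSt^\beta$. The integrand is dominated by $\min(2,|z|t+St^\beta)$, which is $\mathbf n$-integrable because $\beta>1/2$. Thus $F(0)=1$, and

$$W(z)=\frac1{2\sqrt\pi}\int_0^\infty\Big(1-\mathbb E\,e^{-zt-iSt^\beta}\Big)\frac{dt}{t^{3/2}}.\tag{7}$$

To continue this formula, let $\gamma=\arg z\in[0,\pi]$. For μ > 0 define

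$$L_\mu(z)=\mathbb E\int_0^{\infty e^{-i\phi}}t^{\mu-1}e^{-zt-iSt^\beta}dt,\qquad 0<\phi<\frac\pi\beta,\quad|\phi-\gamma|<\frac\pi2.\tag{8}$$

By Cauchy's theorem the value does not depend on φ, and φ = 0 may also be used when $\operatorname{Re}z>0$. For $\phi=(\pi+2\gamma)/5$, the exponential is bounded by $\exp(-c|zt|-cS|t|^\beta)$ with an absolute constant $c>0$.

Consequently $L_\mu$ is holomorphic in the upper half-plane, continuous on its closure, and satisfies $L_\mu'=-L_{\mu+1}$. Dominated convergence also gives

$$z^\mu L_\mu(z)\to\Gamma(\mu)\quad\text{as }|z|\to\infty,\ \text{uniformly in }\gamma.\tag{9}$$

By (7) and analytic continuation, $W'=L_{1/2}/(2\sqrt\pi)$ throughout the half-plane. In particular $W=O(1+|z|^{1/2})$, and Poisson's formula gives $R_\Delta(I)=\pi^{-1}\operatorname{Re}W(I+i\Delta)$. Writing $L=L_{3/2}$, we conclude that $R_\Delta$ is smooth and

$$R_\Delta'(\pm\infty)=0,\qquad R_\Delta''(I)=-\frac{\operatorname{Re}L(I+i\Delta)}{2\pi^{3/2}}.\tag{10}$$

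It remains to study the phase $\theta=-\arg L$. For α = 1 we have $L=\Gamma(3/2)(z+i)^{-3/2}$. In the rest of this section $\alpha\ne1$.

### B. The path of steepest descent

Fix $S>0$ and $z\ne0$, and write $t=\rho e^{-i\phi}$. The exponent $u=zt+iSt^\beta$ is real on the curve

$$\rho^{1-\beta}=\frac{S\sin\beta(\gamma_0-\phi)}{|z|\sin(\phi-\gamma)},\qquad\phi\text{ strictly between }\gamma\text{ and }\gamma_0.\tag{11}$$

The two sines are nonzero and of equal sign, because $|\gamma_0-\gamma|<\pi$ and $\beta|\gamma_0-\gamma|\le\pi$. The curve joins 0 to ∞, with two exceptions:

- If $\gamma=\gamma_0$, we use the ray $\phi=\gamma_0$ instead.
- If α = 2 and γ = π, the curve starts at the saddle point of $u$ on the ray φ = π. We prepend the segment from 0 to that point, along which $u$ is real and increasing.

On (11), the quantity $t\,du/dt=u-\delta\,iSt^\beta$ has nonzero imaginary part. Hence $u$ is strictly monotone along the path. At infinity, the path approaches the direction in which the dominant term of $u$ is positive. Thus $u$ runs from 0 to $+\infty$, and the ray in (8) can be deformed onto the path. Integration by parts yields

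$$L(z)=\frac23\,\mathbb E\int_0^\infty t(u)^{3/2}e^{-u}du.\tag{12}$$

If $\gamma\ge\pi/2$, then $\pi/3<\phi<\pi$ and so $\operatorname{Re}t^{3/2}<0$, except on the added segment, where this real part is zero. If γ = π, the values of $t^{3/2}$ on (11) lie in an open sector of opening $3(\pi-\gamma_0)/2\le\pi$. This sector is convex, and the added segment contributes a point of its boundary. For $z=0$ we take $\phi=\gamma_0$ in (8). We have proved the following.

**Lemma 1.** *If $\operatorname{Re}z\le0\le\operatorname{Im}z$ and $z\ne0$, then $\operatorname{Re}L(z)<0$. On $(-\infty,0]$ the function $L$ has no zeros. Its phase can be chosen with $\theta(0)=\theta_0$ and $\theta_0<\theta(I)<3\pi/2$ for $I<0$.*

### C. Log-concavity of the excursion functional

For positive inputs, the real part of the integrand in (12) can change sign, and we need information on the law of $S$. We use Prékopa's theorem [19]: integrating a log-concave function over some of its variables gives a log-concave function of the others.

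The values $x_j=\mathfrak e_{j/m}$, $1\le j<m$, have a joint density proportional to

$$x_1x_{m-1}\exp\Big[-\frac m2\sum_{j=1}^m(x_j-x_{j-1})^2\Big]\prod_{j=1}^{m-2}\big(1-e^{-2mx_jx_{j+1}}\big),\qquad x_0=x_m=0.$$

This density is log-concave on the positive orthant. For the last factors, note that $\sqrt{x_jx_{j+1}}$ is concave, while $\ln(1-e^{-2ms^2})$ is increasing and concave in $s>0$.

Let $N_m$ be the power mean of order α − 1 of the numbers $\sqrt2x_j$. It is a concave function of them, since $\alpha-1\le1$. By Prékopa's theorem, $\mathbb P(N_m>x)$ is log-concave in $x$.

Moreover, $N_m\to N$ in probability. Indeed, the Riemann sums for $S$ converge almost surely on $[s,1-s]$, and the remaining terms have expectation $O(s^\beta)$. Hence the positive function $G_0(x)=\mathbb P(N>x)$ is log-concave, and $h=-G_0'/G_0$ is nonnegative and nondecreasing.

Now fix $0<a\le1$ and put

$$G(x)=\mathbb E[N^{-a};N>x],\qquad M=x^aG/G_0\le1.$$

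Since $G'=-x^{-a}hG_0$, we have

$$-\frac{xG'}G=h\,\frac xM,\qquad\frac{xM'}M=a+xh\Big(1-\frac1M\Big)\le1.$$

The second relation shows that $x/M$ is nondecreasing. The first then shows that $\ln G$ is a concave function of $\ln x$.

For real $m>1$ define

$$Q_m(s)=\int_0^\infty x^{-m}e^{-s/x^2}G(x)\,dx,\qquad Q_m'=-Q_{m+2}.$$

The function $G$ is bounded and decays faster than every power. Hence $Q_m(s)=O(s^{-(m-1)/2})$ as $s\to0$, and $Q_m$ decays faster than every power at infinity.

The integrand is jointly log-concave in $(\ln s,\ln x)$. By Prékopa's theorem, $-sQ_m'/Q_m$ is nondecreasing. It is also analytic and nonconstant, which gives the next lemma.

**Lemma 2.** *For $0<a\le1$ and $m>1$, the function $\kappa_m(s)=-sQ_m'(s)/Q_m(s)$ is strictly increasing.*

### D. The phase for positive input

*Reduction to one integral.* Let $\tau(u)$ be the path (11) for $z=S=1$, so that $\tau+i\tau^\beta=u$. Equation (11) gives

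$$\frac\tau u=e^{-i\phi}\frac{\cos\beta\phi}{\cos\delta\phi},\qquad0<\phi<\gamma_0.\tag{13}$$

In particular $|\tau|<u$, since $|\delta|<\beta$. The angle φ decreases with $u$ if α < 1 and increases if α > 1.

For $z=I>0$ and general $S$, the path is $t(u)=(\Lambda/I)\,\tau(u/\Lambda)$, where

$$\Lambda=\lambda/N^2,\qquad\lambda=I^{(\alpha+1)/(\alpha-1)}.$$

Thus (12) becomes

$$L(I)=\tfrac23I^{-3/2}\lambda^{5/2}\int_0^\infty\tau^{3/2}P(\lambda u)\,du,\qquad P(s)=\mathbb E\big[N^{-5}e^{-s/N^2}\big].$$

The definition of $G$ gives

$$P(s)=\int_0^\infty\partial_x\big(x^{a-5}e^{-s/x^2}\big)G(x)\,dx=(a-5)Q_{6-a}(s)-2sQ_{6-a}'(s).$$

We integrate by parts in $u$. The boundary term at zero is $O(u^{a/2})$ and vanishes. Put $v=\delta(1-\tau/u)$, so that $u\tau'/\tau=1/(1-v)$. Then

$$\int_0^\infty\tau^{3/2}P(\lambda u)\,du=\int_0^\infty\tau^{3/2}\Big(a-3+\frac3{1-v}\Big)Q_{6-a}(\lambda u)\,du.$$

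For $\alpha\le3/2$ we choose $a=1$. For $\alpha>3/2$ we choose $a=3(\alpha-1)/(\alpha+1)\le1$. In the latter case the bracket equals $a\tau'$, and we integrate by parts once more, again with a boundary term $O(u^{a/2})$. In both cases

$$L(I)=C(I)\int_0^\infty Z(u)\,Q_m(\lambda u)\,du,\tag{14}$$

where $C$ is smooth and positive, and

$$Z=\tau^{3/2}\frac{1+2v}{1-v},\ \ m=5\quad(\alpha\le\tfrac32);\qquad Z=\tau^{5/2},\ \ m=8-a\quad(\alpha>\tfrac32).$$

*Phase of the kernel.* Let $\Theta=-\arg Z$. For α > 3/2, $\Theta=5\phi/2$ increases from 0 to $5\gamma_0/2<\pi$.

For $\alpha\le3/2$, the identity $uv'=v(v-\delta)/(1-v)$ gives

$$\frac{uZ'}Z=\frac32\,\frac{1+\alpha v}{(1+2v)(1-v)^2}.$$

With $v=x+iy$, the imaginary part of this expression is a positive multiple of

$$y\,\Big\{(1-x)\big[\alpha(1+x+4x^2)+6x\big]+y^2\big[2+\alpha(3-4x)\big]\Big\}.\tag{15}$$

By (13), $y$ has the sign of δ. The expression in braces is positive:

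- If α < 1, then $0<x<2\delta<1$, and both terms are positive.
- If $1<\alpha\le3/2$, then $\phi<\pi/2$, so $-1/4\le\delta<x<0$. The first square bracket increases for $x\ge-1/4$. At $x=\delta$ it equals $(\alpha+1)(2-\alpha)(3/2-\alpha)\ge0$. The second square bracket is positive.

The factor $(1+2v)/(1-v)$ is never real and has positive limits at both ends of the path. Therefore Θ runs monotonically through $(0,\theta_0)$. It decreases with $u$ for α < 1 and increases for α > 1.

*A crossing rule.* Let $K=L/C$ and $d\omega=|Z(u)|Q_m(\lambda u)\,du$. Differentiating (14), we find

$$K=\int e^{-i\Theta}d\omega,\qquad IK'=\int b\,e^{-i\Theta}d\omega,\qquad b=\frac{1+\alpha}{1-\alpha}\,\kappa_m(\lambda u).$$

By Lemma 2 and the monotonicity of Θ, the weight $b$ is a strictly decreasing function of Θ for every $\alpha\ne1$.

Let ϑ satisfy $|\Theta(u)-\vartheta|<\pi$ for all $u$. Suppose that $\operatorname{Im}(e^{i\vartheta}K)=\int\sin(\vartheta-\Theta)\,d\omega$ vanishes at some $I$. Then $\vartheta=\Theta(u_0)$ for some $u_0$, and

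$$I\operatorname{Im}(e^{i\vartheta}K')=\int[b(u)-b(u_0)]\sin(\vartheta-\Theta)\,d\omega>0.\tag{16}$$

Hence, for such ϑ, the function $\operatorname{Im}(e^{i\vartheta}L)$ has a positive derivative at each of its zeros in $I>0$. In particular, it has at most one zero there.

*The case α ≥ 1/2.* Here $0<\Theta<\pi$, so $L(I)\ne0$ and $0<\theta(I)<\pi$. Taking $\vartheta=\theta(I)$ in (16) gives $\theta'(I)<0$ for all $I>0$. By Lemma 1 and (9), $\theta(0^+)=\theta_0$ and $\theta(+\infty)=0$.

*The case α < 1/2.* Now $\theta_0>\pi$, and (16) applies to $\vartheta\in[\vartheta_1,\pi]$, where $\vartheta_1=\theta_0-\pi$. Smaller phases are treated in Appendix B. There we find $I_1>0$ such that

$$L\ne0\ \text{ and }\ \theta'<0\ \text{ on }[I_1,\infty),\qquad\operatorname{Im}\big(e^{i\vartheta_1}L(I_1)\big)<0.\tag{17}$$

By (16), $\operatorname{Im}(e^{i\vartheta_1}L)$ is negative on all of $(0,I_1]$. Thus $L$ has no positive zeros, and we may fix the continuous branch with $\theta(+\infty)=0$.

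This branch meets the set $\vartheta_1+\pi\mathbb Z$ at most once. Together with (17), this forces $\vartheta_1<\theta<\theta_0$ on $(0,I_1]$, so again $\theta(0^+)=\theta_0$. Finally, (16) and (17) show that $\theta'<0$ wherever $\theta\le\pi$.

Both cases, combined with Lemma 1 and (9), are summarized as follows.

**Lemma 3.** *The function $L$ has no real zeros. Its continuous phase satisfies $0<\theta<3\pi/2$, $\theta(-\infty)=3\pi/2$, and $\theta(+\infty)=0$. Put $\theta_*=\min(\theta_0,\pi)$. There is $I_*\ge0$ such that $\theta>\theta_*$ on $(-\infty,I_*)$, $\theta(I_*)=\theta_*$, and θ is strictly decreasing on $[I_*,\infty)$. For $\alpha\ge1/2$, $I_*=0$.*

## IV. MACROSCOPIC STATES UNDER α-STABLE NOISE

### A. Homogeneous populations

For α = 1, the explicit form of $L$ shows that $R_\Delta''$ changes sign only at $I=(1+\Delta)/\sqrt3$, from positive to negative. This holds for all $\Delta\ge0$.

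Let $\alpha\ne1$ and Δ = 0. By (10), $R''$ has the sign of $\theta-\pi/2$. Since $\theta_*\ge\pi/2$, Lemma 3 shows that $R''$ is positive to the left of a point $I_c\ge0$ and negative to its right.

### B. Heterogeneous populations

To treat Δ > 0, we continue the phase into the half-plane. The function $(z+i)^{3/2}L(z)$ is continuous on the closed upper half-plane and has a nonzero limit at infinity. By Lemma 3, it has no real zeros, and its argument has zero total increment along the real axis. By the argument principle, it has no zeros at all.

Thus $\theta(z)$ is a bounded harmonic function, and

$$\theta(I+i\Delta)=\frac1\pi\int\frac{\Delta\,\theta(x)\,dx}{(I-x)^2+\Delta^2}\in\Big(0,\frac{3\pi}2\Big).\tag{18}$$

Again $R_\Delta''(I)$ has the sign of $\theta(I+i\Delta)-\pi/2$.

For $I\le I_*$ this sign is positive. If $\alpha\ge1/2$, that is Lemma 1. If $\alpha<1/2$, the half-line $x<I_*$ carries at least half of the weight in (18); on it θ > π, and elsewhere θ > 0.

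For $I\ge I_*$, split the boundary values as

$$\theta=\min(\theta,\theta_*)+(\theta-\theta_*)_+.$$

The first term is nonincreasing and nonconstant, so its Poisson integral strictly decreases in $I$. The second is nonnegative and supported in $x\le I_*$, so its Poisson integral is nonincreasing for $I\ge I_*$. Hence $\theta(I+i\Delta)$ strictly decreases to 0 on this half-line and crosses π/2 exactly once.

### C. The phase diagram

For every $\Delta\ge0$, it follows with (10) that $R_\Delta'$ strictly increases from 0 to its maximum and then strictly decreases to 0. The right-hand side of (3) tends to $\pm\infty$ as $I\to\pm\infty$, and its derivative is $1-JR_\Delta'$. It is therefore either strictly increasing, or has exactly one local maximum followed by one local minimum. This proves the main result.

**Theorem 1.** *Let the noise be symmetric and α-stable, with $0<\alpha\le2$ and σ > 0, and let the excitabilities be Cauchy-distributed with half-width $\Delta\ge0$. Then $R_\Delta$ is smooth and strictly increasing. There is $I_c\ge0$ such that $R_\Delta''>0$ for $I<I_c$ and $R_\Delta''<0$ for $I>I_c$. Put $J_c=1/R_\Delta'(I_c)$.*

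1. *For $J\le J_c$, population (1) has exactly one time-independent state for every $\eta_0$.*
2. *For $J>J_c$, let $I_-<I_+$ be the two roots of $JR_\Delta'=1$, and put*
$$\eta_{\rm mf}=I_+-JR_\Delta(I_+),\qquad\eta_{\rm nd}=I_--JR_\Delta(I_-).$$
*There are exactly three states for $\eta_{\rm mf}<\eta_0<\eta_{\rm nd}$, two at the endpoints of this interval, and one otherwise.*

The two boundaries are the exact versions of the mean-field and noise-driven saddle–node curves of Ref. [1]. The width of the tongue equals $\int(JR_\Delta'-1)_+\,dI$, so it grows strictly with $J$ beyond the cusp.

## V. MACROSCOPIC STATES UNDER A NEARLY STABLE NOISE

### A. Firing induced by rare jumps

Let $0<\alpha<2$ and $0<\varepsilon<1$. Consider even jump densities $g_j\tilde\nu_j$, where the constants $g_j>0$ tend to zero, $|\tilde\nu_j/\nu_\alpha-1|\le\varepsilon$, and $\tilde\nu_j\to\tilde\nu$ pointwise. Fix $I=-V_0^2$ with $V_0>0$, and let $(w_j,R^{(j)})$ solve (2).

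Denote the generators for $\tilde\nu_j$ and $\tilde\nu$ by $\mathcal A_j$ and $\mathcal A_\infty$. For each test function, $\mathcal A_jf\to\mathcal A_\infty f$ uniformly, and the limit is bounded and continuous.

Take $0<h<V_0$. Let $f_+$ rise monotonically from 0 to 1 within $(V_0,V_0+h)$, and let $f_-$ do so within $(V_0-h,V_0)$. The drift term in (2) is nonnegative for $f_+$ and nonpositive for $f_-$. Hence

$$\int\mathcal A_jf_+\,dw_j\le\frac{R^{(j)}}{g_j}\le\int\mathcal A_jf_-\,dw_j.\tag{19}$$

In particular $R^{(j)}=O(g_j)$. Next, the choice $f'=(V^2-V_0^2)/(1+V^2)^2$ in (2) gives

$$\int\frac{(V^2-V_0^2)^2}{(1+V^2)^2}\,dw_j=O(g_j).$$

Thus the $w_j$ are tight, and their limit points are supported on $\{\pm V_0\}$.

Put $\mathcal T(y)=\int_y^\infty\tilde\nu$. Since $f_+(\pm V_0)=0$, we have $\mathcal A_\infty f_+\ge\mathcal T(2V_0+h)$ at both points. Also $\mathcal A_\infty f_-(-V_0)\le\mathcal T(2V_0-h)$ and $\mathcal A_\infty f_-(V_0)\le0$. Letting $j\to\infty$ in (19), and then $h\to0$, we obtain

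$$R^{(j)}(-V_0^2)/g_j\to\mathcal T(2V_0).\tag{20}$$

### B. Construction of the noise

We first make the limit (20) affine in $I$ on a short interval. Let χ be a smooth cutoff, $0\le\chi\le1$, supported in $[1,3]$ and equal to 1 on an open interval $U$ containing 2. Put

$$p_0(y)=\chi(y)\big[(y/2)^{2+\alpha}-1\big].$$

If the support of χ is short enough, then $|p_0|\le\varepsilon/2$. On $U$ we have $\nu_\alpha(1+p_0)=cy$ with a constant $c>0$.

For each $n\ge1$, choose a smooth function $D_n$, compactly supported in $U$, with at least $n$ sign changes and $|D_n'|\le\varepsilon\nu_\alpha/2$. Set $p_n=p_0-D_n'/\nu_\alpha$, so that $|p_n|\le\varepsilon$. For $\tilde\nu(y)=\nu_\alpha(y)[1+p_n(|y|)]$ and $2V_0\in U$,

$$\mathcal T(2V_0)=c_0+2cI+D_n(2V_0),\qquad I=-V_0^2,\tag{21}$$

with a constant $c_0$.

We now place all these patterns in one noise, at widely separated scales. Let the sequence $n_j$ take each positive integer value infinitely often, let $K_j=4^{j^2}$, and define

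$$\nu(y)=\sigma^\alpha\nu_\alpha(y)\Big[1+\sum_{j\ge1}p_{n_j}(|y|/K_j)\Big].\tag{22}$$

The terms have disjoint supports, so the bracket lies in $[1-\varepsilon,1+\varepsilon]$.

Fix $n$ and consider only those $j$ with $n_j=n$. Measure voltage in units of $K_j$ and time in units of $1/K_j$. The rate becomes $R^{(j)}(I)=R(K_j^2I)/K_j$. The jump density becomes

$$\nu(K_jy)=g_j\tilde\nu_j(y),\qquad g_j=\sigma^\alpha K_j^{-1-\alpha}.$$

Since $K_{j+1}/K_j\to\infty$, we have $\tilde\nu_j\to\nu_\alpha[1+p_n(|y|)]$ pointwise.

Apply (20) and (21) at $n+1$ points where $D_n$ has alternating signs. For large $j$, the difference $R^{(j)}(I)-g_j(c_0+2cI)$ alternates in sign at the corresponding inputs. In the original units, the graph of $R$ therefore passes alternately above and below a line of positive slope.

Every such line has the form $(I-\eta_0)/J$ with $J>0$. Since $R$ is continuous by (5), Eq. (3) has at least $n$ roots. The strict inequalities persist for small Δ, because $R_\Delta\to R$ pointwise. This proves the second result.

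**Theorem 2.** *Let $0<\alpha<2$, σ > 0, and $0<\varepsilon<1$. There is an even jump density ν, smooth away from zero, with*

$$(1-\varepsilon)\sigma^\alpha\nu_\alpha\le\nu\le(1+\varepsilon)\sigma^\alpha\nu_\alpha$$

*and the following property. For every $n$ there exist $J>0$ and $\eta_0$ such that population (1) has at least $n$ time-independent states, both for Δ = 0 and for all sufficiently small Δ > 0.*

## VI. DISCUSSION

*a. Higher orders of the weak-noise expansion.* Restoring σ replaces $S$ by $\sigma^\alpha S$ in (7). For $\operatorname{Re}z>0$, Taylor's formula with remainder gives the asymptotic series

$$W\sim\sqrt z-\sum_{n\ge1}c_n(-i\sigma^\alpha)^nz^{1/2-n\beta},\qquad c_n=\frac{\Gamma(n\beta-\frac12)\,\mathbb ES^n}{2\sqrt\pi\,n!}.$$

The first correction is $i\sigma^\alpha\Gamma(\alpha)/(2\sqrt z)^\alpha$, which is the complex first-order formula of Ref. [1].

For α > 1, we have β > 1 and $\mathbb ES^n\ge(\mathbb ES)^n$, so $c_n^{1/n}\to\infty$. For α < 1, Jensen's inequality gives $S\le S_0^{1-\alpha}$. Then (6) gives $\mathbb ES^n\le C^n\Gamma(1+n\delta)$, and $c_n^{1/n}$ is bounded because $\beta+\delta=1$. For α = 1, the series is that of $\sqrt{z+i\sigma}$.

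The expansion begun in Ref. [1] therefore has a positive radius of convergence if and only if $\alpha\le1$.

*b. Anderson localization.* The substitution $V=-y'/y$ identifies $R$ with the integrated density of states of $-d^2/dt^2-\xi(t)$ [11,14]. In that language, Theorem 1 says that the density of states is smooth and strictly unimodal for every symmetric stable white-noise potential.

*c. Scope.* Both theorems count stationary solutions and make no claim about their stability. Theorem 1 does not cover skewed noise or non-Cauchy heterogeneity. The density (22) is not monotone in $|y|$, and we do not know whether a monotone jump density can produce more than three states.

## VII. CONCLUSION

For symmetric α-stable noise and identical or Cauchy-distributed excitabilities, the QIF population has at most three time-independent states. Refining the theory of Ref. [1] can move the two saddle–node curves, but it cannot add a state or a second tongue. For α < 2, no finite bound survives if the jump density is known only up to a factor 1 ± ε. A close fit of the jump statistics by a stable law is thus not enough to determine how many stationary states a population can have.

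## APPENDIX A: THE STATIONARY PROBLEM FOR ADMISSIBLE NOISE

The arguments here are standard (compare Refs. [13,14]). We include them to cover all admissible noises.

*Existence.* The phase $2\arctan V$ is a Feller process on the circle, so it has an invariant probability measure. To exclude an atom at $V=\infty$, apply the generator to $h^2V/(1+h^2V^2)$. As $h\to0$, the result tends boundedly to −1 at ∞ and to 0 elsewhere, while its mean is zero.

Invariance makes the left side of (2) vanish whenever $f(+\infty)=f(-\infty)$. By linearity, (2) holds with some constant $R$.

*Fourier transform.* Take $f'(V)=\int g(k)e^{ikV}dk$ in (2), with $g$ smooth and compactly supported. For $F(k)=\int e^{ikV}dw$, this gives

$$-F''+(I+iq)F=2\pi R\,\delta_0,$$

where $\delta_0$ is the Dirac measure and $q$ is odd. Since $q$ is locally integrable, the one-sided derivatives at 0 exist. The symmetry $F(-k)=\overline{F(k)}$ then gives $\pi R=-\operatorname{Re}F'(0^+)$.

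*Bounded solutions.* For a solution of (4) with $\operatorname{Im}z\ge0$, put $H=\operatorname{Im}(\bar FF')$. Then

$$H'=(\operatorname{Im}z+q)|F|^2.$$

If $F$ is bounded, interpolation between $F$ and $F''$ gives $|F'|^2\le C(1+q)$ for $k\ge1$. Hence $H'\ge cH^2q/(1+q)$ there. Since $\int^\infty q/(1+q)=\infty$, a positive value of $H$ would cause blow-up at a finite $k$. Thus $H\le0$ everywhere.

*Uniqueness.* If $H\le0$ everywhere, then $\int_0^\infty q|F|^2\le-H(0)$. In $L^2[n,n+1]$, with $n\ge1$, interpolation gives $\|F'\|\le C\sqrt{1+q(n)}\,\|F\|$.

Two distinct such solutions of (4) would have a nonzero constant Wronskian. Integrating it over $[n,n+1]$ gives $\|F_1\|\,\|F_2\|\ge c/\sqrt{1+q(n)}$. Multiplying by $q(n)$ and summing, we get $\sum q(n)/\sqrt{1+q(n)}<\infty$, which is false.

So at most one solution of (4) has $H\le0$. In particular, $(w,R)$ is unique.

*Construction of $W$.* A nontrivial solution $F_n$ of the differential equation with $F_n(n)=0$ has $H<0$ on $[0,n)$. It can therefore be normalized by $F_n(0)=1$. Then $W_n=-F_n'(0)$ is holomorphic in $z$, and

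$$\int_0^1q|F_n|^2\le\operatorname{Im}W_n.$$

The left side grows quadratically in $|W_n|$, so the $W_n$ are locally uniformly bounded on $\operatorname{Im}z\ge0$. Every limit point gives a solution with $H\le0$. By uniqueness, $W_n$ converges to a function $W$, which is holomorphic inside the half-plane by Vitali's theorem. The same boundedness and uniqueness show that $W$ is continuous up to the real axis. This proves the assertions of Sec. II C.

## APPENDIX B: MOMENT ESTIMATES FOR α < 1/2

Here we prove (17). Let $X$ be the product of $S$ and the βth power of an independent gamma variable of shape 3/2. Put $Y=X/\mathbb EX$ and $\mu_n=\mathbb EY^n$. By (8) with φ = 0,

$$L(I)=\Gamma(\tfrac32)I^{-3/2}\,\overline{\Phi(y)},\qquad\Phi(y)=\mathbb Ee^{iyY},\qquad y=I^{-\beta}\mathbb EX.$$

*Moments.* We have

$$\mu_n=\frac{\mathbb ES^n}{\Gamma(\beta)^n}\,m_n,\qquad m_n=\frac{\Gamma(\frac32+n\beta)\Gamma(\frac32)^{n-1}}{\Gamma(\frac32+\beta)^n}.$$

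The digamma function satisfies $0<\Psi'(x)<1/(x-\frac12)$ for $x>1/2$. Since $\beta\le3/4$, this gives, for $n\ge2$,

$$0<\frac{d\ln m_n}{d\alpha}\le\frac n2\ln\frac{4+3n}7.$$

At α = 0, $m_2=3\pi/8$ and $m_3=\pi/2$. In particular $\mu_2\ge m_2\ge3\pi/8$.

By Jensen's inequality, $\mu_n\le B_n:=(\mathbb ES_0^n)^{1-\alpha}\Gamma(\beta)^{-n}m_n$. Equation (6) gives $\mathbb ES_0^2=\pi^2/3$ and $\mathbb ES_0^3=3\sqrt\pi\,\zeta(3)$. At α = 0, therefore, $B_2=\pi^2/8$ and $B_3=3\zeta(3)/2$. Moreover,

$$\frac{d\ln B_n}{d\alpha}\le-\ln\mathbb ES_0^n+\frac n2\Big[-\Psi(\tfrac12)+\ln\frac{4+3n}7\Big].$$

With $-\Psi(\frac12)=1.9635\ldots$, the right side is below 1.14 for $n=2$ and below 2.03 for $n=3$. Thus

$$1.178<\mu_2<1.234\,e^{1.14\alpha},\qquad\mu_3<1.81\,e^{2.03\alpha}.$$

*Two inequalities.* Put $d=(1-2\alpha)/(1+\alpha)$ and $s=5d/4$. Then $\vartheta_1=\pi d/2$ and $0<d\le e^{-3\alpha}$. First,

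$$s^2(\mu_3-\mu_2)\le\tfrac{25}{16}\big(1.81e^{-3.97\alpha}-1.178e^{-6\alpha}\big)\le\tfrac{25}{16}\cdot0.632<1.\tag{B1}$$

The bracket decreases in α because $1.81\cdot3.97>6\cdot1.178$.

Second, the Taylor series gives $(1-2\alpha)e^{1.14\alpha}\le1-0.86\alpha-1.63\alpha^2$. Hence

$$\frac{1+\alpha}d\Big[\mathbb E(sY-1-d)^2-1\Big]=\tfrac{25}{16}(1-2\alpha)\mu_2-2+\tfrac52\alpha\le-0.07+0.8402\alpha-3.1459\alpha^2<0.\tag{B2}$$

The last quadratic has a negative discriminant.

*The phase.* For all real $x$,

$$\cos x\ge\frac\pi4-\frac{x^2}\pi.$$

Indeed, the difference of the two sides is even, decreases on $[0,\pi/2]$, increases afterwards, and vanishes at π/2.

Let $\tilde Y$ be an independent copy of $Y$, and let $y_1=\pi s/2$. Since $\mathbb E[Y(Y-\tilde Y)^2]=\mu_3-\mu_2$, inequality (B1) gives, for $0\le y\le y_1$,

$$\operatorname{Im}(\Phi'\bar\Phi)=\mathbb E\big[Y\cos y(Y-\tilde Y)\big]\ge\frac\pi4\big[1-s^2(\mu_3-\mu_2)\big]>0.$$

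On this interval $\Phi\ne0$, and $\theta=\arg\Phi$ has a positive derivative in $y$, hence a negative derivative in $I$. Finally, by (B2),

$$\operatorname{Im}\big(e^{-i\vartheta_1}\Phi(y_1)\big)=\mathbb E\cos\Big[\frac\pi2(sY-1-d)\Big]\ge\frac\pi4\big[1-\mathbb E(sY-1-d)^2\big]>0.$$

This is (17) with $I_1=(\mathbb EX/y_1)^{1/\beta}$.
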